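\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{{\rm id}}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Sym}{\mathfrak S}
\numberwithin{equation}{section}

\begin{document}

\title[Joint large deviations for multi-channel CSMA]
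{Multi-channel CSMA systems under common traffic:\\
Toeplitz determinants and joint large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the continuous-time CSMA protocol with Poisson arrivals and unit service times, and ask how the throughputs of the systems with $1,2,\dots,\kappa$ channels are related when all of them receive the same messages. Equivalently, we ask for the joint behaviour of the individual channels if each message takes the first idle one. In the limit of large time, we (1) identify the joint cumulant generating function, for all real arguments, in terms of the leading minors of one explicit $\kappa\times\kappa$ Toeplitz matrix, (2) deduce a joint large-deviation principle with a finite-dimensional formula for the rate function, and (3) find the covariance matrix in closed form. It follows that the long-time fluctuations of two large overloaded systems with $k<l$ channels become uncorrelated as soon as $l-k\gg\sqrt k$, although the first system is part of the second.
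\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec-Intro}

The number of channels is the basic design parameter of a multi-channel communication system, and the natural way to compare two of its values is to feed both systems with the same traffic. The two mean throughputs are given by Erlang's formula. This formula does not say whether a bad period for one system is also a bad period for the other. We answer this question exactly for the Carrier Sense Multiple Access (CSMA) protocol with unit service times, for any number of systems at once.

\subsection{One traffic, many systems; our goals}\label{sec-goals}

K\"onig and Shafigh \cite{KS22} study the CSMA protocol with $\kappa$ channels, Poisson arrivals and unit service times, which is the loss system M/D/$\kappa$/$\kappa$. They describe it by a Markov renewal process and derive a large-deviation upper bound for the numbers of attempts and successes, with a variational formula over measures as the rate function.

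In their model $\kappa$ is fixed, and it is left open {\em which} idle channel a message uses. We exploit this freedom by numbering the channels and letting each message take the idle channel with the smallest number. The first $k$ channels then do not notice the others, so they form a $k$-channel CSMA system that receives the entire traffic. In this way one process contains the systems of \cite{KS22} for all channel numbers $k\leq\kappa$, and the load of channel $k$ is, path by path, the gain from adding a $k$-th channel.

The price is that the channels are no longer exchangeable. The state space splits into $\kappa!$ chambers, according to the order in which the channels become idle. We show that the long-time behaviour is nevertheless governed by only $\kappa$ explicit equations. Our contributions, all in the limit of large time, are the following.

\begin{itemize}
\item An exact parametrisation of the joint cumulant generating function of all channel loads by Toeplitz determinants,
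\item a joint large-deviation principle (LDP), with upper and lower bound,
\item a closed formula for all covariances, and the limiting correlation function for large overloaded systems.
\end{itemize}

We do not treat the ALOHA protocol of \cite{KS22}, in which the individual channels are independent by Poisson thinning.

\subsection{Description of the model}\label{sec-model}

Fix $\kappa\in\N$ and $\lambda\in(0,\infty)$. Messages arrive at the points of a Poisson point process with parameter $\lambda$, and $A(t)$ is their number in $(0,t]$. There are channels $1,\dots,\kappa$, all idle at time $0$ unless stated otherwise. An arriving message is handled as follows.

\begin{itemize}
\item If some channel is idle, the message occupies the idle channel with the smallest number for one time unit and is then delivered.
\item If all channels are busy, the message is lost.
\end{itemize}

Let $N_k(t)$ be the number of messages admitted to channel $k$ during $(0,t]$, and put
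$$
N(t)=(N_1(t),\dots,N_\kappa(t)),\qquad S_k(t)=N_1(t)+\dots+N_k(t).
$$
Thus $S_k(t)$ is the quantity $S(t)$ of \cite{KS22} for CSMA with $k$ channels. We abbreviate
\begin{equation}\label{sdef}
F_k=\Poi_\lambda([0,k])=\e^{-\lambda}\sum_{i=0}^k\frac{\lambda^i}{i!},\qquad s_0=0,\qquad s_k=\lambda\frac{F_{k-1}}{F_k}\quad(k\in\N).
\end{equation}
By Erlang's formula, $s_k$ is the mean throughput of $k$ channels.

\subsection{Our results}\label{sec-results}

The main theorem is in Section~\ref{sec-gen}. Its consequences for rare events and for typical fluctuations are in Sections~\ref{sec-LD} and~\ref{sec-cov}.

\subsubsection{The joint generating function}\label{sec-gen}

For $p=(p_1,\dots,p_\kappa)\in\R^\kappa$ put
$$
P(w)=w^\kappa+p_1w^{\kappa-1}+\dots+p_\kappa,\qquad \eta(w)=\Big(1-\frac w\lambda\Big)\e^{-w}.
$$
Consider the Laurent coefficients of $\eta(w)w^\kappa/P(w)$ for large $|w|$ and their Toeplitz determinants,
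\begin{equation}\label{Ddef}
\phi_m(p)=\frac1{2\pi{\rm i}}\oint\frac{\eta(w)\,w^{\kappa-1-m}}{P(w)}\,\d w,\qquad
D_k(p)=\det\big(\phi_{i-j}(p)\big)_{i,j=1}^k,\qquad D_0=1.
\end{equation}
The contour encloses $0$ and all zeros of $P$. The $D_k$ are real-analytic on $\R^\kappa$. For $p=0$ the matrix is triangular, and $D_k(0)=1$. On the open set where $D_1,\dots,D_\kappa$ are all positive, define
$$
\Theta(p)=\Big(\log\frac{D_k(p)}{D_{k-1}(p)}\Big)_{k=1,\dots,\kappa},
$$
and let $\Pcal$ be the connected component of this set that contains $0$.

\begin{theorem}[Joint cumulant generating function]\label{thm-main}
For any $\kappa\in\N$ and $\lambda\in(0,\infty)$, the limit
$$
\Lambda(\theta)=\lim_{t\to\infty}\frac1t\log\E\big[\e^{\langle\theta,N(t)\rangle}\big],\qquad\theta\in\R^\kappa,
$$
exists and is real-analytic. The map $\Theta$ is a real-analytic diffeomorphism from $\Pcal$ onto $\R^\kappa$, and
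\begin{equation}\label{main}
\Lambda(\Theta(p))=p_1,\qquad p\in\Pcal.
\end{equation}
Moreover, for every $\theta\in\R^\kappa$, $\Lambda(\theta)$ is the largest value of $p_1$ among all solutions $p\in\R^\kappa$ of
\begin{equation}\label{system}
D_k(p)=\e^{\theta_1+\dots+\theta_k},\qquad k=1,\dots,\kappa.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec-proofLD}. In words, one adjusts $P$ so that the pivots of the Toeplitz matrix are the weights $\e^{\theta_k}$ of the channels, and then $\Lambda(\theta)$ is minus the sum of the zeros of $P$.

\begin{remark}[One and two channels]
For $\kappa=1$, \eqref{system} reads $\e^{\theta_1}=(1+\Lambda/\lambda)\e^{\Lambda}$, as renewal theory predicts. For $\kappa=2$, in terms of the zeros $w_1,w_2$ of $P$,
$$
\e^{\theta_1}=\frac{w_1\eta(w_1)-w_2\eta(w_2)}{w_1-w_2},\qquad \e^{\theta_1+\theta_2}=\eta(w_1)\eta(w_2),\qquad\Lambda=-w_1-w_2.
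$$
For any $\kappa$, the Taylor coefficients of the $D_k$ at $0$ are polynomials in $1/\lambda$. Hence all limiting joint cumulants are rational functions of $\lambda$, obtained by inverting a power series.
\hfill$\Diamond$
\end{remark}

\subsubsection{Large deviations}\label{sec-LD}

See \cite{DZ} for the notion of an LDP. The speed is always $t$.

\begin{cor}[Joint LDP]\label{cor-LDP}
As $t\to\infty$, $\frac1tN(t)$ satisfies an LDP on $\R^\kappa$ with the good convex rate function
\begin{equation}\label{rate}
I_\lambda(n)=\sup_{p\in\Pcal}\Big[\sum_{k=1}^\kappa(n_k-n_{k+1})\log D_k(p)-p_1\Big],\qquad n_{\kappa+1}:=0.
\end{equation}
Furthermore, $\frac1t(A(t),N(t))$ satisfies an LDP with the good convex rate function
$$
(a,n)\mapsto\sup_{z>0}\Big[a\log\frac z\lambda-z+\lambda+I_z(n)\Big].
$$
\end{cor}

The proof is also in Section~\ref{sec-proofLD}. The contraction principle gives LDPs for all linear images, for example for $(S_k(t),S_l(t))$, for the gain $S_l(t)-S_k(t)$ from additional channels, and for the transmitted volume $\sum_kr_kN_k(t)$ if channel $k$ has bit rate $r_k$. The pair $(A(t),S_\kappa(t))$ of \cite{KS22} is one such image.

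\begin{remark}[A random Young diagram]
Order the arrival times in $(0,t]$ by $a\prec b$ if $a+1\leq b$. Then $S_k(t)$ is the largest size of a union of $k$ chains, as is known in interval scheduling (cf.\ \cite{FN95}). Indeed, the points $t'_1<t'_2<\cdots$ of such a union satisfy $t_i'\geq t'_{i-k}+1$, so by induction they come no earlier than the admission times in \eqref{recursion} below. Hence $N_1(t)\geq\dots\geq N_\kappa(t)$ are the first rows of the Greene--Kleitman shape \cite{G76} of a random unit interval order, and \eqref{rate} is their joint rate function.
\hfill$\Diamond$
\end{remark}

\subsubsection{Covariances}\label{sec-cov}

The second derivatives of $\Lambda$ at $0$ can be expressed by the quantities in \eqref{sdef} alone.

\begin{theorem}[Covariances of the throughputs]\label{thm-cov}
For any $\lambda\in(0,\infty)$ and $1\leq k\leq l\leq\kappa$, the limit $C_{k,l}=C_{l,k}=\lim_{t\to\infty}\frac1t\Cov(S_k(t),S_l(t))$ exists, and
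\begin{equation}\label{cov}
C_{k,l}=\sum_{j=1}^k\big(s_k+s_l-s_{k-j}-s_{l+j}\big)\frac{F_{k-j}F_{l+j}}{F_kF_l}.
\end{equation}
The vector $t^{-1/2}(S_k(t)-ts_k)_{k\leq\kappa}$ converges in distribution to the centred normal law with covariance matrix $C$.
\end{theorem}

Note that $C_{k,l}$ does not depend on $\kappa$. We now let the numbers of channels grow, after the limit $t\to\infty$ has been taken.

\begin{cor}[Decorrelation in overload]\label{cor-decor}
Fix $a\in(0,1)$ and let $k,l,\lambda\to\infty$ with $k\leq l\leq a\lambda$ and $(l-k)/\sqrt{k+l}\to\xi\in[0,\infty]$. Then
$$
C_{k,k}\sim\frac{\sqrt\pi}2\,\frac{\lambda k^{3/2}}{(\lambda-k)^3}\qquad\mbox{and}\qquad
\frac{C_{k,l}}{\sqrt{C_{k,k}C_{l,l}}}\to\rho(\xi),
$$
where $\rho(\infty)=0$ and
$$
\rho(\xi)=\sqrt{\frac2\pi}\int_0^\infty(1+\xi u)\,\e^{-\xi u-u^2/2}\,\d u,\qquad\xi\in[0,\infty).
$$
\end{cor}

Both results are proved in Section~\ref{sec-proofcov}.

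\begin{remark}[An application]
The function $\rho$ does not depend on the load and decreases from $1$ to $0$. Take $k\approx0.50\lambda$ and $l\approx0.51\lambda$. The two systems see the same messages, and the smaller one carries about $98\%$ of the throughput of the larger one. Still, the correlation of their long-time fluctuations vanishes as $\lambda\to\infty$. In particular, if one estimates $s_l-s_k$ by $(S_l(t)-S_k(t))/t$ in a long simulation, then using the same traffic for both systems asymptotically gives no variance reduction over independent runs.
\hfill$\Diamond$
\end{remark}

\subsection{Related literature}\label{sec-lit}

In teletraffic theory our rule is called ordered or sequential hunting. For exponential service times it has been studied since Kosten \cite{K37}, see also \cite{CKS85}. For constant service times, Burke \cite{B71} found the stationary law of the number of busy channels in an infinite overflow group. These works concern the occupation at one instant. We know of no earlier result on the joint long-time statistics of the channel loads for constant service times.

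The closest results come from particle systems. One may view each channel as a particle that circulates between a priority queue (the idle channels) and a delay line. This is a continuous relative of the multi-species totally asymmetric zero range process on a ring \cite{KMO16,T15}. For the totally asymmetric exclusion process on a ring with one species, Derrida and Lebowitz \cite{DL98} computed the generating function of the current by Bethe ansatz. Equations of their type are a special case of \eqref{system}: if $w^\kappa\eta(w)$ takes the same value at $\kappa$ distinct zeros of $P$, then the Toeplitz matrix is triangular and all $\theta_k$ are equal. A single particle of a second species is treated by Derrida and Evans \cite{DE99}, and the joint statistics of the two currents in that case by Prolhac \cite{P25}. Cantini \cite{C08} derived nested Bethe equations for two species with arbitrary particle numbers. They determine the joint cumulants implicitly, and he evaluates the mean velocities. For the spectrum with more species see \cite{AKSS09}. In comparison, for the CSMA model Theorem~\ref{thm-main} covers any number of species, needs no nested roots and identifies the relevant solution for all real $\theta$, and \eqref{cov} gives all second cumulants. For the periodic KPZ equation, Corwin, Gu and Sorensen \cite{CGS24} proved a Gaussian limit, with an explicit covariance, for the heights at different slopes under common noise. Theorem~\ref{thm-cov} is a counterpart in which the number of channels plays the role of the slope.

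Several of our tools are borrowed. Transporting Bethe amplitudes between chambers by a representation of an affine Weyl group or Hecke algebra is a known method, see \cite{EOS06,T15}. The lift of a multi-species process on a ring to reduced words in the affine symmetric group appears in Lam \cite{L15}. The diffeomorphism in Theorem~\ref{thm-main} resembles Rietsch's parametrisation of totally positive Toeplitz matrices by minors \cite{R03}, which we do not use. The new steps are the reduction of all consistency conditions to the minors $D_k$ (Proposition~\ref{prop-amp}) and the recovery of $P$ from the eigenfunction in \eqref{recover}, which makes the result global.

\section{Markov approach}\label{sec-Markov}

In this section we identify $\e^{\Lambda(\theta)}$ as a simple leading eigenvalue. Let $X_k(t)$ be the remaining service time in channel $k$, with $X_k(t)=0$ if it is idle. Then $X=(X_1,\dots,X_\kappa)$ is a Markov process on $\Xcal=[0,1]^\kappa$. We write $\E_x$ and a superscript $x$ for the process started in $x$, and use the same arrivals for all $x$. Put
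$$
K_\theta g(x)=\E_x\big[\e^{\langle\theta,N(1)\rangle}g(X(1))\big].
$$
Note that $N_k(1)\in\{0,1\}$.

\begin{lemma}[Dependence on the initial state]\label{lem-init}
For $x,x'\in\Xcal$, $\theta\in\R^\kappa$, $k\leq\kappa$, $t\geq0$ and bounded measurable $g$,
\begin{equation}\label{init}
0\leq S_k^0(t)-S_k^x(t)\leq k,\qquad |K_\theta g(x)-K_\theta g(x')|\leq2\lambda\e^{|\theta|_1}\|g\|_\infty|x-x'|_1.
\end{equation}
\end{lemma}

\begin{proof}
Let $t^x_{1-k}\leq\dots\leq t^x_0$ be the numbers $x_1-1,\dots,x_k-1$ in increasing order, and let $t_1^x<t_2^x<\cdots$ be the times of admission to the first $k$ channels. For $i\geq1$,
\begin{equation}\label{recursion}
t_i^x=\min\big\{\mbox{arrival times }s\colon s>t^x_{i-1},\ s\geq t^x_{i-k}+1\big\}.
\end{equation}
This recursion is monotone. The inequalities $t_i^0\leq t_i^x\leq t^0_{i+k}$ hold for $1-k\leq i\leq0$, hence for all $i$. This gives the first claim.

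If for no $k$ an arrival falls between $x_k$ and $x_k'$, then by induction each arrival sees the same idle channels in both systems, so $N(1)$ and $X(1)$ agree. The complementary event has probability at most $\lambda|x-x'|_1$.
\end{proof}

Thus $K_\theta$ acts on the space $C(\Xcal)$ of continuous complex functions. It is a polynomial in $\e^{\theta_1},\dots,\e^{\theta_\kappa}$ whose coefficients are bounded operators.

\begin{lemma}[Leading eigenvalue]\label{lem-PF}
For every $\theta\in\R^\kappa$ the limit $\Lambda(\theta)$ exists. The number $\e^{\Lambda(\theta)}$ is an algebraically simple eigenvalue of $K_\theta$, and the rest of the spectrum lies in a centred disc of smaller radius. The eigenfunction $f_\theta$ with $f_\theta(0)=1$ is positive. Both $\Lambda(\theta)$ and $f_\theta\in C(\Xcal)$ are real-analytic in $\theta$.
\end{lemma}

\begin{proof}
Put $a_n=K_\theta^n1(0)$. By \eqref{init} there is $c=c(\theta)$ such that $a_n/c\leq K_\theta^n1\leq ca_n$ on $\Xcal$, and hence $a_na_m/c\leq a_{n+m}\leq ca_na_m$. By Fekete's lemma, $\Lambda=\lim\frac1n\log a_n$ exists, and $1/c\leq a_n\e^{-n\Lambda}\leq c$. Since $N(t)-N(\lfloor t\rfloor)$ is bounded, $\Lambda$ is also the limit along real $t$.

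The functions $\e^{-n\Lambda}K_\theta^n1$ take values in $[c^{-2},c^2]$ and are uniformly Lipschitz by \eqref{init}. A limit point of their Ces\`aro means is therefore a positive eigenfunction $f$. The Markov operator $Qg=\e^{-\Lambda}K_\theta(fg)/f$ satisfies $Qg\geq\eps g(0)$ for some $\eps>0$ and all $g\geq0$, because $X(1)=0$ if no message arrives. By Doeblin's theorem, $Q^n$ converges exponentially fast in norm to a projection of rank one. This gives the simplicity and the spectral gap. Analyticity follows from the perturbation theory of isolated simple eigenvalues \cite[Ch.~VII, \S1]{Kato}.
\end{proof}

\section{Construction of eigenfunctions}\label{sec-eigen}

Call $p\in\R^\kappa$ {\em generic} if $P$ has $\kappa$ distinct zeros, none of them equal to $0$ or $\lambda$. Generic points are dense. In this section we fix a generic $p$ with $D_1,\dots,D_\kappa>0$, put $y_k=D_k/D_{k-1}$, and construct an eigenfunction of $K_{\Theta(p)}$. We write $e_k$ for the unit vectors, $\one_k=e_1+\dots+e_k$, and $y^n=\prod_ky_k^{n_k}$. Thus $y^{\one_k}=D_k$.

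\subsection{Plane waves}

Let $\Wcal$ be the set of the $\kappa!$ orderings $w=(w_1,\dots,w_\kappa)$ of the zeros of $P$, and $\Delta(w)=\prod_{i<j}(w_i-w_j)$. To $G\colon\Wcal\to\C$ we attach the function
$$
\widehat G(u)=\sum_{w\in\Wcal}\frac{G(w)}{\Delta(w)}\,\e^{w_1u_1+\dots+w_\kappa u_\kappa},\qquad u\in\R^\kappa.
$$
Since the zeros add up to $-p_1$,
\begin{equation}\label{free}
-(\partial_1+\dots+\partial_\kappa)\widehat G=p_1\widehat G.
\end{equation}
For $1\leq r<\kappa$ let $\tau_r$ exchange $w_r$ and $w_{r+1}$. Define operators on the functions $G$ by
\begin{align*}
\delta_rG(w)&=\frac{G(w)-G(\tau_rw)}{w_r-w_{r+1}},\qquad T_rG=w_r\,\delta_rG,\\
\Omega G(w_2,\dots,w_\kappa,w_1)&=(-1)^{\kappa-1}\eta(w_1)\,G(w_1,\dots,w_\kappa).
\end{align*}
The operator $\Omega$ is invertible, since $P(\lambda)\neq0$. The functions $T_rG-G$ and $w_{r+1}T_rG$ are invariant under $\tau_r$, while $\Delta$ changes its sign. Therefore
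\begin{equation}\label{wall}
\widehat{T_rG}(u)=\widehat G(u)\quad\mbox{and}\quad\partial_{r+1}\widehat{T_rG}(u)=0\qquad\mbox{if }u_r=u_{r+1}.
\end{equation}
A cyclic shift multiplies $\Delta$ by $(-1)^{\kappa-1}$. Hence, for $1\leq k\leq\kappa$,
\begin{equation}\label{rot}
\widehat{\Omega^kG}(u_{k+1},\dots,u_\kappa,u_1,\dots,u_k)=\sum_{w\in\Wcal}\eta(w_1)\cdots\eta(w_k)\frac{G(w)}{\Delta(w)}\,\e^{w_1u_1+\dots+w_\kappa u_\kappa}.
\end{equation}
A special role is played by $G_\circ(w)=\prod_rw_r^{\kappa-r}$. It satisfies $T_rG_\circ=G_\circ$ for all $r$, and $\widehat{G_\circ}(0)=1$ by Vandermonde's formula.

\begin{lemma}[Properties of $G_\circ$]\label{lem-G0}
\begin{enumerate}
\item[(i)] If $T_rG=G$ for all $1\leq r<\kappa$, then $G=\widehat G(0)\,G_\circ$.
\item[(ii)] For $1\leq k\leq\kappa$, with $k$ ones in the second argument,
$$
\widehat{\Omega^kG_\circ}(0)=D_k,\qquad \widehat{\Omega^kG_\circ}(0,\dots,0,1,\dots,1)=1+\sum_{j=1}^kp_j\lambda^{-j}.
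$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $w_{r+1}G$ and $w_{r+1}G_\circ$ are $\tau_r$-invariant, and no zero of $P$ vanishes. So $G/G_\circ$ is invariant under every $\tau_r$, hence constant, and the constant is $\widehat G(0)$.

(ii) Let $z_1,\dots,z_\kappa$ be the zeros of $P$. For entire functions $\psi_1,\dots,\psi_\kappa$,
\begin{equation}\label{alt}
\sum_{w\in\Wcal}\frac{\prod_r\psi_r(w_r)}{\Delta(w)}=\frac{\det(\psi_r(z_i))_{r,i}}{\det(z_i^{\kappa-r})_{r,i}}
=\det\Big(\frac1{2\pi{\rm i}}\oint\frac{\psi_r(w)w^{j-1}}{P(w)}\,\d w\Big)_{r,j=1}^\kappa.
\end{equation}
For the last step, multiply both matrices from the right by $(z_i^{j-1}/P'(z_i))_{i,j}$ and use the residue theorem. The denominator becomes $1$, since for $\psi_r=w^{\kappa-r}$ the integral is $0$ if $j<r$ and $1$ if $j=r$.

By \eqref{rot} with $u=0$, the first quantity in (ii) is \eqref{alt} with $\psi_r=\eta(w)w^{\kappa-r}$ for $r\leq k$ and $\psi_r=w^{\kappa-r}$ for $r>k$. The last matrix in \eqref{alt} is then block triangular. Its diagonal blocks are $(\phi_{r-j})_{r,j\leq k}$ and a unitriangular matrix, so the determinant is $D_k$.

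For the second quantity use \eqref{rot} with $u=\one_k$, so that now $\psi_r=w^{\kappa-r}-\lambda^{-1}w^{\kappa-r+1}$ for $r\leq k$. Expand $\det(\psi_r(z_i))$ by multilinearity. If the exponent is raised in row $r\geq2$ but not in row $r-1$, these rows are proportional. So only the terms remain in which precisely the rows $1,\dots,j$ are raised, with $0\leq j\leq k$. By the bialternant formula, such a term contributes $(-\lambda)^{-j}$ times the $j$-th elementary symmetric function of the zeros, which is $(-1)^jp_j$ (with $p_0=1$).
\end{proof}

\subsection{The amplitudes}

We write permutations as words $\sigma=(\sigma_1,\dots,\sigma_\kappa)\in\Sym_\kappa$. Such a word will list the channels by increasing remaining service time. The following linear system is heavily overdetermined, and its solvability is the central point of the paper.

\begin{prop}[Existence of amplitudes]\label{prop-amp}
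There are functions $G_\sigma\colon\Wcal\to\C$, $\sigma\in\Sym_\kappa$, with $G_{\id}=G_\circ$, such that for all $\sigma$ and $1\leq r<\kappa$,
\begin{align}
T_rG_\sigma&=G_{\sigma'},\label{H1}\\
\Omega G_\sigma&=y_{\sigma_1}G_{(\sigma_2,\dots,\sigma_\kappa,\sigma_1)}.\label{H2}
\end{align}
Here $\sigma'$ arises from $\sigma$ by putting the entries at positions $r$ and $r+1$ in increasing order.
\end{prop}

\begin{proof}
For $\kappa=1$ the claim is $\eta(w_1)=D_1$, so let $\kappa\geq2$. The idea is to record also how many messages each channel has carried. For these enlarged states the amplitudes can be defined without any condition, and we then show that they depend on the counts $n$ only through the factor $y^n$.

\medskip
{\bf Step 1: Relations.} We have $T_r^2=T_r$, and $T_r,T_{r'}$ commute if $|r-r'|\geq2$. From $\delta_r^2=0$ and the operator identity $\delta_rw_{r+1}=w_r\delta_r-1$ one gets
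$$
T_rT_{r+1}T_r=w_r^2w_{r+1}\delta_r\delta_{r+1}\delta_r,\qquad T_{r+1}T_rT_{r+1}=w_r^2w_{r+1}\delta_{r+1}\delta_r\delta_{r+1}.
$$
These agree by the braid relation for divided differences. Directly from the definition, $T_r\Omega=\Omega T_{r+1}$ for $r\leq\kappa-2$. Also $T_{\kappa-1}\Omega^2=\Omega^2T_1$, because
$$
\Omega^2G(w)=\eta(w_{\kappa-1})\eta(w_\kappa)\,G(w_{\kappa-1},w_\kappa,w_1,\dots,w_{\kappa-2})
$$
and the prefactor is $\tau_{\kappa-1}$-invariant. With $T_0=\Omega T_1\Omega^{-1}$ we thus have $T_r\Omega=\Omega T_{r+1}$ for all $r\in\Z/\kappa\Z$. By conjugation with $\Omega$, the $T_r$, $r\in\Z/\kappa\Z$, satisfy all braid relations of the affine symmetric group (there are none for $\kappa=2$).

\medskip
{\bf Step 2: Affine permutations.} Consider the group of bijections $v$ of $\Z$ with $v(i+\kappa)=v(i)+\kappa$, written as $v=(v(1),\dots,v(\kappa))$. It contains $\Sym_\kappa$, the shift $\zeta(i)=i+1$, and for $r\in\Z/\kappa\Z$ the element $\tau_r$ that exchanges $i$ and $i+1$ for all $i\equiv r$. We have $\zeta\tau_r=\tau_{r+1}\zeta$ and $v\zeta=(v(2),\dots,v(\kappa),v(1)+\kappa)$.

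We use the following standard facts \cite[Theorem 3.3.1 and Section 8.3]{BB05}. Each $v$ can be written as $\tau_{r_1}\cdots\tau_{r_m}\zeta^j$ with a unique $j\in\Z$. The minimal $m$ is the number of inversions of $v$,
\begin{equation}\label{length}
\ell(v)=\sum_{1\leq r<r'\leq\kappa}\Big|\Big\lfloor\frac{v(r')-v(r)}\kappa\Big\rfloor\Big|,
\end{equation}
and any two minimal words are connected by braid relations. Multiplication by $\zeta$ does not change $\ell$. Finally, $\ell(v\tau_r)=\ell(v)+1$ if $v(r)<v(r+1)$, and $\ell(v\tau_r)=\ell(v)-1$ otherwise.

By Step 1, the operator $T_v=\Omega^jT_{r_m}\cdots T_{r_1}$ does not depend on the choice of the minimal word, and
\begin{equation}\label{mult}
T_{vv'}=T_{v'}T_v\qquad\mbox{if }\ell(vv')=\ell(v)+\ell(v').
\end{equation}
Using also $T_r^2=T_r$, we obtain for $1\leq r<\kappa$
\begin{equation}\label{lifted}
\Omega T_v=T_{v\zeta},\qquad T_rT_v=T_{v'},
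\end{equation}
where $v'$ arises from $v$ by putting $v(r)$ and $v(r+1)$ in {\em decreasing} order.

\medskip
{\bf Step 3: Translations act by Toeplitz minors.} For $n\in\Z^\kappa$ and $\sigma\in\Sym_\kappa$ let $[n,\sigma]$ be the affine permutation with entries $\sigma_r+\kappa n_{\sigma_r}$, $r=1,\dots,\kappa$. Put
$$
\omega_k=[\one_k,\id]=(1+\kappa,\dots,k+\kappa,k+1,\dots,\kappa).
$$
We claim that
\begin{equation}\label{transl}
T_{\omega_k}G_\circ=D_kG_\circ,\qquad k=1,\dots,\kappa.
\end{equation}
Let $G=T_{\omega_k}G_\circ$ and $1\leq r<\kappa$. If $r=k$, then $\omega_k(r)>\omega_k(r+1)$, so $T_rG=G$ by \eqref{lifted}. If $r\neq k$, then $\omega_k\tau_r=\tau_r\omega_k$ has length $\ell(\omega_k)+1$. By \eqref{mult}, $T_r$ commutes with $T_{\omega_k}$, and again $T_rG=G$. Lemma~\ref{lem-G0}(i) now gives $G=\widehat G(0)G_\circ$.

The elements $\omega_k$ and $\zeta^k$ have the same set of entries, so $\omega_k=\zeta^k\sigma$ for some $\sigma\in\Sym_\kappa$. Hence $G$ is obtained from $\Omega^kG_\circ$ by applying operators $T_r$ with $1\leq r<\kappa$. By \eqref{wall}, these do not change the value of the transform at $0$. So $\widehat G(0)=D_k$ by Lemma~\ref{lem-G0}(ii), which proves \eqref{transl}.

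\medskip
{\bf Step 4: Removing the counts.} Suppose that $n_1>\dots>n_\kappa$, or that $n_1\geq\dots\geq n_\kappa$ and $\sigma=\id$. In \eqref{length} for $v=[n,\sigma]$, a pair of channels $i<j$ contributes $n_i-n_j$ if $i$ precedes $j$ in $\sigma$, and $n_i-n_j-1$ otherwise. Therefore lengths add in the product $\omega_k[n,\sigma]=[n+\one_k,\sigma]$. By \eqref{mult} and \eqref{transl},
$$
T_{[n+\one_k,\sigma]}G_\circ=T_{[n,\sigma]}T_{\omega_k}G_\circ=y^{\one_k}\,T_{[n,\sigma]}G_\circ.
$$
The vectors $\one_1,\dots,\one_\kappa$ form a basis of $\Z^\kappa$, so any two such $n$ can be made equal by adding vectors $\one_k$ to them. Consequently
$$
G_\sigma:=y^{-n}\,T_{[n,\sigma]}G_\circ
$$
does not depend on the choice of $n$. For $\sigma=\id$ we may take $n=0$ and get $G_\id=G_\circ$.

Now choose $n$ with $n_k-n_{k+1}\geq2$ for all $k<\kappa$. Smaller channel numbers then have larger entries in $[n,\sigma]$, so the second identity in \eqref{lifted} is \eqref{H1}. Moreover $[n,\sigma]\zeta=[n+e_{\sigma_1},(\sigma_2,\dots,\sigma_\kappa,\sigma_1)]$, and $n+e_{\sigma_1}$ is still strictly decreasing. So the first identity in \eqref{lifted} is \eqref{H2}.
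\end{proof}

\subsection{The eigenfunction}

For $x\in\Xcal$ choose $\sigma\in\Sym_\kappa$ with $x_{\sigma_1}\leq\dots\leq x_{\sigma_\kappa}$, and put
$$
f(x)=\widehat{G_\sigma}(x_{\sigma_1},\dots,x_{\sigma_\kappa}).
$$
Two possible choices of $\sigma$ are connected by exchanges of neighbouring entries with equal coordinates. By \eqref{H1} and \eqref{wall}, these do not change the value. Hence $f$ is well defined and continuous, and $f(0)=1$.

\begin{prop}[Eigenfunction]\label{prop-eigen}
We have $K_{\Theta(p)}f=\e^{p_1}f$ and
\begin{equation}\label{recover}
D_k\,f(\one_k)=1+\sum_{j=1}^kp_j\lambda^{-j},\qquad k=1,\dots,\kappa.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{H2}, $\Omega^kG_\circ=D_kG_{(k+1,\dots,\kappa,1,\dots,k)}$. So \eqref{recover} is the second identity in Lemma~\ref{lem-G0}(ii).

Let $x$ have exactly $m$ vanishing coordinates. Choose $\sigma$ such that $\sigma_1<\dots<\sigma_m$ are the idle channels, and put $u_r=x_{\sigma_r}$. Let $\dot f(x)$ be the right derivative of $f$ along the motion without arrivals. By \eqref{free},
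$$
\dot f(x)=-\sum_{r>m}\partial_r\widehat{G_\sigma}(u)=p_1f(x)+\sum_{r\leq m}\partial_r\widehat{G_\sigma}(u).
$$
For $2\leq r\leq m$ we have $G_\sigma=T_{r-1}G_\sigma$ and $u_{r-1}=u_r$, so the $r$-th summand on the right vanishes by \eqref{wall}. If $m\geq1$, an arriving message would take the channel $j=\sigma_1$. By \eqref{H2}, \eqref{rot} and $\eta(w)\e^w=1-w/\lambda$,
$$
y_jf(x+e_j)=\widehat{\Omega G_\sigma}(u_2,\dots,u_\kappa,1)=f(x)-\lambda^{-1}\partial_1\widehat{G_\sigma}(u).
$$
Altogether,
\begin{equation}\label{generator}
\dot f(x)+\lambda\big(y_jf(x+e_j)-f(x)\big)=p_1f(x),
\end{equation}
where the second term is absent if $m=0$.

Between arrivals, $t\mapsto f(X(t))$ is continuous and piecewise smooth with bounded derivative $\dot f(X(t))$. At an arrival that is admitted to channel $j$ in the state $x$, the process $y^{N(t)}f(X(t))$ jumps by $y^{N(t-)}(y_jf(x+e_j)-f(x))$. Also, $N(t)$ is bounded on bounded time intervals. Compensating the jumps and using \eqref{generator}, we see that $\psi(t)=\E_x[y^{N(t)}f(X(t))]$ satisfies $\psi(t)=f(x)+p_1\int_0^t\psi(s)\,\d s$. Hence $\psi(1)=\e^{p_1}f(x)$.
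\end{proof}

\section{Large deviations}\label{sec-proofLD}

In this section we prove Theorem~\ref{thm-main} and Corollary~\ref{cor-LDP}. It remains to show that the eigenvalue of Proposition~\ref{prop-eigen} is the leading one for $p\in\Pcal$, and that every $\theta$ is reached.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Existence and analyticity of $\Lambda$ are in Lemma~\ref{lem-PF}. Guided by \eqref{recover}, define $q\colon\R^\kappa\to\R^\kappa$ by the triangular system
$$
1+\sum_{j=1}^kq_j(\theta)\lambda^{-j}=\e^{\theta_1+\dots+\theta_k}f_\theta(\one_k),\qquad k=1,\dots,\kappa.
$$
This map is real-analytic on all of $\R^\kappa$ by Lemma~\ref{lem-PF}, and $q(0)=0$ since $f_0=1$.

\medskip
{\bf Step 1: Identification on $\Pcal$.} By the spectral gap of $K_0$ and the continuity of $\theta\mapsto K_\theta$, there is $\eps>0$ such that, for all small $\theta$, $\e^{\Lambda(\theta)}$ is the only spectral value of $K_\theta$ with modulus larger than $1-\eps$. Let $p$ be small and generic. Then $\Theta(p)$ is small, and $\e^{p_1}>1-\eps$ is an eigenvalue of $K_{\Theta(p)}$ by Proposition~\ref{prop-eigen}. So it is the leading one, and $f=f_{\Theta(p)}$ by simplicity. Together with \eqref{recover} this gives
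\begin{equation}\label{two}
\Lambda(\Theta(p))=p_1\qquad\mbox{and}\qquad q(\Theta(p))=p.
\end{equation}
By continuity, \eqref{two} holds in a neighbourhood of $0$. All terms are real-analytic on the connected open set $\Pcal$, so \eqref{two} holds on $\Pcal$. In particular, $\Theta$ is injective on $\Pcal$, its derivative is invertible, and $\Theta(\Pcal)$ is open.

\medskip
{\bf Step 2: Surjectivity.} By \eqref{two}, $D_k(q(\theta))=\e^{\theta_1+\dots+\theta_k}$ for all $k$ and all $\theta\in\Theta(\Pcal)$. Both sides are real-analytic on $\R^\kappa$, so this holds for every $\theta$. Hence all $D_k$ are positive on the connected set $q(\R^\kappa)$, which contains $0$. It follows that $q(\R^\kappa)\subset\Pcal$ and $\Theta(q(\theta))=\theta$. Thus $\Theta\colon\Pcal\to\R^\kappa$ is a diffeomorphism with inverse $q$.

\medskip
{\bf Step 3: Other solutions.} Let $p$ be any point at which $D_1,\dots,D_\kappa$ are positive. If $p$ is generic, then $\e^{p_1}$ is an eigenvalue of $K_{\Theta(p)}$, and so $p_1\leq\Lambda(\Theta(p))$. By continuity this also holds for non-generic $p$. So every real solution of \eqref{system} satisfies $p_1\leq\Lambda(\theta)$, with equality for $p=q(\theta)$.
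\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-LDP}]
Since $\Lambda$ is finite and differentiable on $\R^\kappa$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the LDP, with the Legendre transform of $\Lambda$ as a good rate function. The substitution $\theta=\Theta(p)$ and a summation by parts yield \eqref{rate}.

For the second claim let $\alpha\in\R$ and $z=\lambda\e^\alpha$, and indicate the arrival parameter by a superscript. Tilting the Poisson process gives
$$
\E^{(\lambda)}_x\big[\e^{\alpha A(t)+\langle\theta,N(t)\rangle}g(X(t))\big]=\e^{(z-\lambda)t}\,\E^{(z)}_x\big[\e^{\langle\theta,N(t)\rangle}g(X(t))\big].
$$
So the limiting cumulant generating function of $(A(t),N(t))$ is $z-\lambda+\Lambda^{(z)}(\theta)$. For $t=1$ the left-hand side defines an operator that is entire in $(\alpha,\theta)$, and for real arguments its leading eigenvalue is simple and isolated by Lemma~\ref{lem-PF}. Hence the limit is jointly real-analytic, and the G\"artner--Ellis theorem applies again.
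\end{proof}

\section{Covariances of the throughputs}\label{sec-proofcov}

We expand \eqref{main} to second order in Section~\ref{sec-second} and analyse the resulting formula in Section~\ref{sec-overload}.

\subsection{Proof of Theorem~\ref{thm-cov}}\label{sec-second}

Put $\beta_k=\theta_k-\theta_{k+1}$ with $\theta_{\kappa+1}=0$, so that $\langle\theta,N(t)\rangle=\sum_k\beta_kS_k(t)$. By Lemma~\ref{lem-PF} and perturbation theory,
$$
\E\big[\e^{\langle\theta,N(n)\rangle}\big]=K_\theta^n1(0)=\e^{n\Lambda(\theta)}\big(\chi(\theta)+o(1)\big),\qquad n\to\infty,
$$
uniformly for complex $\theta$ near $0$, where $\chi$ is analytic and $\chi(0)=1$. By Cauchy's estimates and L\'evy's continuity theorem, this implies the convergence of the covariances and the central limit theorem, with mean and covariance given by the gradient and the Hessian of $\Lambda$ with respect to $\beta$ at $0$. Real times are covered since $N(t)-N(\lfloor t\rfloor)$ is bounded. It remains to compute these derivatives.

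\medskip
{\bf Step 1: The determinants for small $p$.} We use the Geronimo--Case--Borodin--Okounkov identity \cite{GC79,BO00}. Let $\phi_+$ be analytic and zero-free near $\{|w|\leq R\}$, let $\phi_-$ be analytic and zero-free near $\{|w|\geq R\}\cup\{\infty\}$, and let $\phi_+(0)=\phi_-(\infty)=1$. Let $b_n$ be the coefficient of $w^n$ in $\phi_-/\phi_+$ and $c_n$ that of $w^{-n}$ in $\phi_+/\phi_-$, both on $|w|=R$. Then the Toeplitz determinants of $\phi_+\phi_-$ satisfy, with a constant $Z\neq0$ and for all $k\geq0$,
\begin{equation}\label{BO}
D_k=Z\det(1-M_k),\qquad M_k(i,j)=\sum_{m\geq0}b_{k+1+i+m}\,c_{k+1+m+j},\quad i,j\geq0.
\end{equation}
(The case $k=0$ is the usual formula for Szeg\H o's constant $Z$. The identity is usually stated for $R=1$; rescaling $w$ conjugates the matrices by diagonal ones.)

For small $p$ this applies with $R=\lambda/2$, $\phi_+=\eta$ and $\phi_-=w^\kappa/P$. Here $c_n=0$ for $n>\kappa$. So $M_k$ has only finitely many non-zero columns, and $M_\kappa=M_{\kappa+1}=0$. In particular $D_{\kappa+1}=D_\kappa$, in accordance with $\theta_{\kappa+1}=0$. Write
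$$
\frac1{\eta(w)}=\sum_{n\geq0}h_nw^n,\qquad\mbox{so that}\qquad h_n=\e^\lambda\lambda^{-n}F_n,\quad s_n=\frac{h_{n-1}}{h_n}.
$$
Comparing negative powers in $P/w^\kappa=\eta^{-1}\cdot(\phi_+/\phi_-)$ gives $p_m=\sum_{n\geq m}h_{n-m}c_n$. So $c=(c_1,\dots,c_\kappa)$ are linear coordinates for $p$, and by \eqref{main}
\begin{equation}\label{Lc}
\Lambda=p_1=\sum_{k=1}^\kappa s_kh_kc_k.
\end{equation}
Moreover,
\begin{equation}\label{bn}
b_n=h_n-\sum_{m=1}^\kappa p_mh_{n+m}+O(|c|^2)=h_n-\sum_{l=1}^\kappa c_l\sum_{i=0}^{l-1}h_ih_{n+l-i}+O(|c|^2).
\end{equation}

\medskip
{\bf Step 2: Expansion.} We have
$$
\tr M_k=\sum_n(n-k)_+\,b_nc_n,\qquad
\tr M_k^2=\sum_{i+i'=n+n'}\big(\min\{i,i',n,n'\}-k\big)_+\,b_ib_{i'}c_nc_{n'}.
$$
Indeed, the coefficient in the second sum counts the $2\times2$ matrices over $\N_0$ with row sums $i-k-1$, $i'-k-1$ and column sums $n-k-1$, $n'-k-1$.

By \eqref{system}, $\beta_k=2\log D_k-\log D_{k-1}-\log D_{k+1}$. By \eqref{BO}, this is the second difference in $k$ of $\tr M_k+\frac12\tr M_k^2$, up to $O(|c|^3)$. The second difference of $k\mapsto(n-k)_+$ is $1$ at $k=n$ and $0$ elsewhere. Hence
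$$
\beta_k=b_kc_k+\frac12\sum_{\substack{i+i'=n+n'\\ \min\{i,i',n,n'\}=k}}h_ih_{i'}c_nc_{n'}+O(|c|^3).
$$
In particular $c_k=\beta_k/h_k+O(|\beta|^2)$. Multiply by $s_k$, sum over $k$, and use \eqref{Lc}, \eqref{bn} and $s_0=0$. This gives
$$
\Lambda=\sum_ks_k\beta_k+\sum_{k,l}\frac{\beta_k\beta_l}{h_kh_l}\Big[s_k\sum_{i=0}^{l-1}h_ih_{k+l-i}-\frac12\sum_{i=0}^{k+l}s_{\min\{i,k+l-i,k,l\}}h_ih_{k+l-i}\Big]+O(|\beta|^3).
$$
So the gradient is $(s_k)_{k\leq\kappa}$.

\medskip
{\bf Step 3: The Hessian.} Fix $k\leq l$ and put $H_i=h_ih_{k+l-i}/(h_kh_l)=F_iF_{k+l-i}/(F_kF_l)$. Then $H_i=H_{k+l-i}$ and $H_k=H_l=1$. Symmetrising the quadratic form, we obtain
\begin{align*}
C_{k,l}&=s_k\sum_{i=0}^{l-1}H_i+s_l\sum_{i=0}^{k-1}H_i-2\sum_{i=0}^{k-1}s_iH_i-s_k\sum_{i=k}^lH_i\\
&=\sum_{i=0}^{k-1}(s_k+s_l-2s_i)H_i-s_k.
\end{align*}
Since $s_{k+l-i}H_i=s_{i+1}H_{i+1}$, a telescoping sum shows that $s_k=\sum_{i=0}^{k-1}(s_{k+l-i}-s_i)H_i$. Inserting this for the last term and putting $i=k-j$ gives \eqref{cov}.
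\qed

\subsection{Proof of Corollary~\ref{cor-decor}}\label{sec-overload}

{\bf Step 1: The curvature of the mean throughput.} Put
$$
g(x)=\int_0^\infty\Big(1+\frac u\lambda\Big)^x\e^{-u}\,\d u,\qquad s(x)=\lambda\Big(1-\frac1{g(x)}\Big).
$$
For $n\in\N_0$ the binomial theorem gives $g(n)=F_n/\Poi_\lambda(\{n\})$, so $s(n)=s_n$. On $[0,\infty)$ the function $s$ is increasing with values in $[0,\lambda)$.

Fix $a<a'<a''<1$. The function $\gamma(u)=u-\lambda\log(1+u/\lambda)$ satisfies $0\leq\gamma(u)\leq\min\{u,u^2/(2\lambda)\}$ and $|\gamma(u)-u^2/(2\lambda)|\leq u^3/(3\lambda^2)$. For complex $|z|\leq a''$, Taylor's formula gives
$$
\big|\e^{-(1-z)u}\big(\e^{-z\gamma(u)}-1+z\gamma(u)\big)\big|\leq\gamma(u)^2\,\e^{-(1-a'')u}.
$$
Hence, uniformly in these $z$ as $\lambda\to\infty$,
$$
g(\lambda z)=\int_0^\infty\e^{-(1-z)u-z\gamma(u)}\,\d u=\frac1{1-z}-\frac z{\lambda(1-z)^3}+O(\lambda^{-2}),
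$$
and so $s(\lambda z)=\lambda z-\frac z{1-z}+O(\lambda^{-1})$. By Cauchy's estimates we may differentiate this for $|z|\leq a'$. Using also $s(0)=0$, we get, uniformly for $0\leq x\leq a'\lambda$,
\begin{equation}\label{curv}
s(x)=x\big(1+O(\lambda^{-1})\big),\qquad -s''(x)=\frac{2\lambda}{(\lambda-x)^3}\big(1+O(\lambda^{-1})\big).
\end{equation}

\medskip
{\bf Step 2: Bounds on the summands.} Put $d=l-k$ and write \eqref{cov} as $C_{k,l}=\sum_{j=1}^kU_jV_j$, where
$$
U_j=-\int_0^j\!\int_0^{d+j}s''(k-j+x+x')\,\d x'\,\d x,\qquad V_j=\prod_{i=1}^j\frac{s_{k+1-i}}{s_{l+i}}.
$$
For $j\leq\min\{k,(a'-a)\lambda\}$, \eqref{curv} gives, with a constant $L$ that depends only on $a,a',a''$,
\begin{equation}\label{bounds}
0\leq U_j\leq L\frac{j(d+j)}{\lambda^2},\qquad
V_j=\e^{O(j/\lambda)}\prod_{i=1}^j\frac{k+1-i}{l+i}\leq L\Big(\frac kl\Big)^j\e^{-j(j-1)/(2k)}.
\end{equation}
Since $V_j$ decreases in $j$, $k\leq\lambda$ and $|U_j|\leq2\lambda$, the terms with $j>(a'-a)\lambda$, if there are any, have a sum that is exponentially small in $\lambda$. They are negligible in what follows.

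\medskip
{\bf Step 3: The limit.} Let $\xi<\infty$, so that $l/k\to1$. If $j/\sqrt{k/2}\to u\in(0,\infty)$, then $j(d+j)/k\to\xi u+u^2/2$. By \eqref{curv} and \eqref{bounds},
$$
U_j\sim\frac{2\lambda k}{(\lambda-k)^3}\Big(\xi u+\frac{u^2}2\Big),\qquad V_j\to\e^{-\xi u-u^2/2}.
$$
Dominated convergence, justified by \eqref{bounds}, yields
$$
C_{k,l}\sim\frac{\lambda k^{3/2}}{\sqrt2\,(\lambda-k)^3}\int_0^\infty(2\xi u+u^2)\,\e^{-\xi u-u^2/2}\,\d u=\frac{\sqrt\pi}2\,\frac{\lambda k^{3/2}}{(\lambda-k)^3}\,\rho(\xi).
$$
In the last step, an integration by parts replaces $u(\xi+u)$ by $1$. The case $l=k$ gives the asymptotics of $C_{k,k}$, and likewise of $C_{l,l}$. This proves the claim for finite $\xi$.

If $\xi=\infty$, then summing the geometric bound in \eqref{bounds} gives, up to the negligible terms,
$$
0\leq C_{k,l}\leq\frac{L^2}{\lambda^2}\sum_{j\geq1}j(d+j)\Big(\frac kl\Big)^j\leq\frac{L^2}{\lambda^2}\Big(\frac{kl}d+\frac{2kl^2}{d^3}\Big).
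$$
On the other hand, $\sqrt{C_{k,k}C_{l,l}}$ is of order $(kl)^{3/4}\lambda^{-2}$. The correlation is therefore $O\big(\sqrt l/d+(\sqrt l/d)^3\big)+o(1)$, which tends to zero.
\qed

\end{document}
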